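# A short proof of posterior propriety for smoothing spline and intrinsic autoregressive priors

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Speckman & Sun (2003) gave three conditions as necessary and sufficient for a proper posterior in the normal model with a partially informative normal prior and independent priors of inverse gamma type on the two variance components. We give a short proof, for all real values of the hyperparameters, by integrating out the variances instead of the smooth component. What remains is a function with at most two poles, and the three conditions state that it is integrable at each pole and at infinity. No determinants, eigenvalues or variance ratios are needed. The argument also corrects the original statement in one degenerate case, in which the poles coincide and the posterior is always improper. This case has probability zero whenever the prior precision matrix is nonzero.

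*Some key words:* Improper prior; Intrinsic autoregression; Partially informative normal prior; Poly-t density; Spline smoothing; Variance component.

## 1. INTRODUCTION

Normal priors with singular precision matrices are a standard tool in Bayesian smoothing. They underlie the Bayesian interpretation of splines (Kimeldorf & Wahba, 1970; Wahba, 1978) and the intrinsic autoregressions of spatial statistics (Künsch, 1987). The variance components are often given improper priors as well. Propriety of the posterior must then be proved, because a Gibbs sampler may run with no sign of trouble when no posterior exists (Hobert & Casella, 1996). For two variance components, the question is addressed by the main result of Speckman & Sun (2003, Theorem 3). The aim of this paper is to prove that result more simply.

The original proof derives the marginal density of the ratio of the variances and studies its two tails in four separate cases. We know of no other proof of the complete characterisation. Sun et al. (1999), Sun et al. (2001) and Fahrmeir & Kneib (2009) give sufficient, and sometimes necessary, conditions for more general mixed and additive models. The sufficient conditions of Sun et al. (2001), restated by Román & Hobert (2012, Theorem 1), require that the error sum of squares plus twice the prior scale of the error variance be positive. They therefore leave out the basic case of smoothing unreplicated data under power priors.

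Our starting point is classical. Integrating the variances out of a normal hierarchical model leaves a product of multivariate t kernels (Tiao & Zellner, 1964; Lindley & Smith, 1972). Such products are the poly-t densities of Drèze (1977), and the condition for integrability of their tails is familiar. Rao & Roy (2023) also integrate out variance components in obtaining sufficient conditions for generalised linear mixed models. The contribution here is to observe that, when the t kernels are allowed to degenerate into poles, this calculation gives necessity and sufficiency together, including all the boundary cases.

The priors are described in § 2. The theorem and its proof are in § 3, followed by an example showing that the original statement needs one exception and by a comparison of the two proofs. In § 4 the same calculation determines which posterior moments exist.

## 2. PARTIALLY INFORMATIVE AND INVERSE GAMMA PRIORS

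Let $A$ be a known symmetric nonnegative definite $n\times n$ matrix of rank $m=n-p$. The partially informative normal prior for $z\in\mathbb R^n$ is

$$
\pi(z\mid\delta_1)\propto\delta_1^{-m/2}\exp\left(-\frac{z'Az}{2\delta_1}\right). \tag{1}
$$

For a polynomial smoothing spline, $z$ holds the values of the regression function at the design points, and the null space of $A$ corresponds to polynomials of degree less than $p$. For an intrinsic autoregression, $z'Az$ is typically a sum of squared differences. We use no such structure. As in Sun et al. (1999), we regard (1) as flat on the null space of $A$ and normal on a complementary subspace.

The error variance $\delta_0$ and the variance component $\delta_1$ have independent priors

$$
w_i(\delta_i)\propto\delta_i^{-a_i-1}\exp(-b_i/\delta_i)\qquad(\delta_i>0;\ i=0,1). \tag{2}
$$

The constants $a_i$ and $b_i$ are arbitrary real numbers, so (2) includes the proper inverse gamma priors and all power priors.

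## 3. PROPRIETY OF THE POSTERIOR

### 3.1. *Model and notation*

The observations are

$$
y_{ij}=z_i+\varepsilon_{ij}\qquad(i=1,\ldots,n;\ j=1,\ldots,r_i), \tag{3}
$$

with every $r_i\ge1$ and independent $N(0,\delta_0)$ errors. Let $\bar y=(\bar y_1,\ldots,\bar y_n)'$ be the vector of group means, and put

$$
N=\sum_i r_i,\qquad \mathrm{SSE}=\sum_{i,j}(y_{ij}-\bar y_i)^2,\qquad W=\operatorname{diag}(r_1,\ldots,r_n).
$$

Length and orthogonality in $\mathbb R^n$ always refer to the inner product defined by $W$. Thus $\|v\|^2=v'Wv$ and $\sum_{i,j}(y_{ij}-z_i)^2=\mathrm{SSE}+\|z-\bar y\|^2$. Define

$$
c_0=\mathrm{SSE}+2b_0,\qquad c_1=2b_1,\qquad \nu_0=N-p+2a_0,\qquad \nu_1=n-p+2a_1 .
$$

The product of the likelihood and the priors is proportional to

$$
h(z,\delta_0,\delta_1)=\delta_0^{-N/2-a_0-1}\,\delta_1^{-m/2-a_1-1}
\exp\left(-\frac{c_0+\|z-\bar y\|^2}{2\delta_0}-\frac{c_1+z'Az}{2\delta_1}\right), \tag{4}
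$$

and the posterior is proper when $h$ has a finite integral. We write $f\asymp g$ on a set if $f/g$ lies between two positive constants there.

### 3.2. *Necessary and sufficient conditions*

The conditions of Speckman & Sun (2003) are as follows.

*Condition* A. Either (A1) $b_1>0$ and $N-p+2a_0>0$, or (A2) $b_1=0$ and $a_1<0$.

*Condition* B. Either (B1) $\mathrm{SSE}+2b_0>0$ and $n-p+2a_1>0$, or (B2) $\mathrm{SSE}+2b_0=0$ and $N-n+2a_0<0$.

*Condition* C. The inequality $N-p+2a_0+2a_1>0$ holds.

In the notation of § 3.1 they read

$$
\begin{aligned}
\text{A:}&\quad (c_1>0,\ \nu_0>0)\ \text{ or }\ (c_1=0,\ \nu_1<m);\\
\text{B:}&\quad (c_0>0,\ \nu_1>0)\ \text{ or }\ (c_0=0,\ \nu_0<m);\\
\text{C:}&\quad \nu_0+\nu_1>m.
\end{aligned}
$$

We call the problem *degenerate* if $c_0=c_1=0$ and $A\bar y=0$.

**Theorem 1.** *Let the data follow (3), with priors (1) and (2).*

(i) *If the problem is not degenerate, Conditions* A, B *and* C *together are necessary and sufficient for the posterior of $(z,\delta_0,\delta_1)$ to be proper.*

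(ii) *If the problem is degenerate, the posterior is improper.*

*Proof.* Let $K$ be the null space of $A$ and $V$ its orthogonal complement, of dimensions $p$ and $m$. Write $z=u+x$ and $\bar y=\hat u+d$, with $u,\hat u\in K$ and $x,d\in V$. Then $d=0$ exactly when $A\bar y=0$, and

$$
\|z-\bar y\|^2=\|u-\hat u\|^2+\|x-d\|^2,\qquad z'Az=x'Ax .
$$

Since $h>0$, we may integrate in any order. The normal integral over $u$ contributes a constant times $\delta_0^{p/2}$, so

$$
\int h\ \propto\ \int_V G_{\nu_0}(c_0+\|x-d\|^2)\,G_{\nu_1}(c_1+x'Ax)\,dx, \tag{5}
$$

where $G_\nu$ is the gamma integral

$$
G_\nu(q)=\int_0^\infty\delta^{-\nu/2-1}e^{-q/(2\delta)}\,d\delta=
\begin{cases}\Gamma(\nu/2)\,(q/2)^{-\nu/2}, & \text{if }\nu>0\text{ and }q>0,\\ \infty, & \text{otherwise.}\end{cases}
$$

We may assume that

$$
\nu_0>0,\qquad \nu_1>0,\qquad c_0\ge0,\qquad c_1\ge0, \tag{6}
$$

because propriety and Conditions A–C each imply (6). Indeed, the integrand in (5) is infinite everywhere if some $\nu_i\le0$, near $d$ if $c_0<0$, and near $0$ if $c_1<0$. On the other side, A and C give $c_1\ge0$ and $\nu_0>0$, while B and C give $c_0\ge0$ and $\nu_1>0$.

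Under (6), the posterior is proper if and only if

$$
f(x)=(c_0+\|x-d\|^2)^{-\nu_0/2}\,(c_1+x'Ax)^{-\nu_1/2} \tag{7}
$$

is integrable over $V$. If $m=0$, then $V$ is a single point, and both finiteness of $f$ and Conditions A–C reduce to $c_0,c_1>0$. So let $m\ge1$. Since $A$ is positive definite on $V$, we have $x'Ax\asymp\|x\|^2$ on $V\setminus\{0\}$. By polar coordinates, $\|x\|^{-\nu}$ is integrable near $0$ exactly when $\nu<m$, and near infinity exactly when $\nu>m$.

In the degenerate case, $f\asymp\|x\|^{-\nu_0-\nu_1}$ on all of $V\setminus\{0\}$. It cannot be integrable both near $0$ and near infinity, which proves (ii).

Otherwise, $f$ is finite and continuous apart from a pole at $0$ when $c_1=0$ and a pole at $d$ when $c_0=0$. If both poles are present they are distinct, so at each pole the other factor of (7) is finite, positive and continuous. Hence $f$ is integrable if and only if the following three requirements are met:

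$$
\begin{array}{lll}
\text{Location} & \text{Order of } f & \text{Requirement}\\ \hline
\text{pole at }0\text{, if }c_1=0\quad & \|x\|^{-\nu_1} & c_1>0\ \text{ or }\ \nu_1<m\\
\text{pole at }d\text{, if }c_0=0\quad & \|x-d\|^{-\nu_0}\quad & c_0>0\ \text{ or }\ \nu_0<m\\
\text{infinity} & \|x\|^{-\nu_0-\nu_1} & \nu_0+\nu_1>m
\end{array}
$$

Given (6), these are Conditions A, B and C respectively, which proves (i). $\square$

*Remark* 1. Speckman & Sun (2003) state the equivalence in (i) without excluding the degenerate case, but the exclusion cannot be dropped. Take $N=n$, $n-p\ge5$ and the constant prior on $(\delta_0,\delta_1)$, for which $a_0=a_1=-1$ and $b_0=b_1=0$. Then (A2), (B2) and C hold, yet by (ii) the posterior is improper whenever $A\bar y=0$. A cubic smoothing spline fitted to seven collinear data points is an example.

If $A\ne0$, the data with $A\bar y=0$ form a proper linear subspace of $\mathbb R^N$ and have probability zero under (3), so the correction has little practical effect. Since Theorem 1 decides propriety for every dataset and every choice of hyperparameters, it establishes the original assertion in every case in which that assertion is true.

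*Remark* 2. The original proof begins by integrating over all of $z$. With $\eta=\delta_0/\delta_1$, this introduces the determinant $|W+\eta A|$ and the quadratic form $\bar y'\{W-W(W+\eta A)^{-1}W\}\bar y$. One must then change variables, integrate over $\delta_0$, diagonalise $W^{-1/2}AW^{-1/2}$ and estimate both quantities. The constants $c_0$ and $c_1$ end up in the same factor of the density of $\eta$. Both tails must therefore be examined in four cases, according to which of these constants vanish, and two of the four are left to the reader.

In (7), $c_0$ and $c_1$ occur in different factors, and none of this work is needed. Each condition comes from one location in $V$, and the same elementary test applies at all three.

### 3.3. *Some noninformative priors*

Table 1 applies Theorem 1 to the five sets of hyperparameters tabulated by Speckman & Sun (2003) and makes the required sample sizes explicit. The column $N=n$ uses (A2), (B2) and C. The column $\mathrm{SSE}>0$ uses (A2), (B1) and C, together with the fact that $\mathrm{SSE}>0$ forces $N>n$.

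**Table 1.** *Exact conditions for a proper posterior when $b_0=b_1=0$ and $A\bar y\neq0$*

| Prior | $(a_0,a_1)$ | $N=n$ | $\mathrm{SSE}>0$ |
|---|---|---|---|
| $(\delta_0\delta_1)^{-1}$ | $(0,0)$ | never | never |
| $1$ | $(-1,-1)$ | $n-p\ge5$ | $n-p\ge3$ and $N-p\ge5$ |
| $(\delta_0\delta_1)^{-1/2}$ | $(-\tfrac12,-\tfrac12)$ | $n-p\ge3$ | $n-p\ge2$ |
| $\delta_0^{-1}$ | $(0,-1)$ | never | $n-p\ge3$ |
| $\delta_0^{-1}\delta_1^{-1/2}$ | $(0,-\tfrac12)$ | never | $n-p\ge2$ |

## 4. POSTERIOR MOMENTS

The fitted curve is usually computed by averaging simulated values of $z$. This requires a finite posterior mean, which propriety alone does not guarantee.

**Corollary 1.** *In the setting of Theorem 1, suppose that $0<p<n$ and that the posterior is proper. For $k>0$, the moment $E(\|z\|^k\mid y)$ is finite if and only if*

$$
k<N-p+2a_0+2\min(a_1,0). \tag{8}
$$

*Proof.* Since $\|z-\hat u\|^2=\|u-\hat u\|^2+\|x\|^2$, the moment is finite exactly when $\|x\|$ and $\|u-\hat u\|$ both have finite $k$th moments. The posterior density of $x$ is proportional to (7), so the condition for $\|x\|$ is $\nu_0+\nu_1-k>m$.

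Given $\delta_0$ and $y$, the vector $u-\hat u$ is $N_p(0,\delta_0I_p)$ in orthonormal coordinates on $K$. Hence $E(\|u-\hat u\|^k\mid y)$ is a positive multiple of $E(\delta_0^{k/2}\mid y)$. Multiplying (4) by $\delta_0^{k/2}$ replaces $\nu_0$ by $\nu_0-k$, which preserves Condition B and nondegeneracy. By Theorem 1 and (6), this expectation is finite exactly when $\nu_0-k>0$ and $\nu_0+\nu_1-k>m$. As $\nu_1-m=2a_1$, these two inequalities are equivalent to (8). $\square$

For example, take an unreplicated cubic smoothing spline with noncollinear data and the prior $(\delta_0\delta_1)^{-1/2}$. The posterior is proper when $n\ge5$, but the posterior mean of $z$ exists only when $n\ge6$ and its covariance matrix only when $n\ge7$.
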